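\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\diag}{diag}

\title{The Gaussians Cannot Be Enlarged:\\ Limits of Smooth Geodesically Convex Online Bayesian Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Bayesian sampling can be analyzed as gradient descent on a geodesically convex family of distributions, provided the KL loss is smooth on that family. Small balls of Gaussians have both properties, and one would like to extend the analysis to richer families. In this paper, we prove that these families have no such extension in dimension $d\ge2$. A geodesically convex family that contains an open set of Gaussians and one non-Gaussian distribution has infinite Hausdorff dimension, and the KL loss has no quadratic upper bound on it. We also give a stream of two observations, one linear and one logistic, whose prior and two posteriors lie in no smooth geodesically convex family. On this stream, every learner confined to an $L$-smooth geodesically convex family has dynamic regret $\Omega_{d,L}(T)$, although the path length is less than $2$. No such example exists with two well-conditioned targets, or with finitely many in one dimension.
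\end{abstract}

\section{Introduction}

A Bayesian model that receives data over time must follow a moving posterior. Parametric variational inference does this cheaply, but is only as accurate as its family of distributions. Particle methods are meant to remove this limit, so it is natural to ask for regret guarantees that also reach beyond the usual parametric families.

\citet{yang} proposed such a guarantee for their Online Particle-based Variational Inference (OPVI) algorithm. They idealize the algorithm as gradient descent on Wasserstein space. Their Theorem 8 bounds its dynamic regret by $\mathcal O(\max(1,E_T,V_T))$, where $E_T$ is the total gradient error and $V_T$ is the path length of the targets. The argument takes place in a geodesically convex set $\K$ and requires the KL loss to be geodesically smooth.

The KL loss is not smooth on the whole Wasserstein space. It can be smooth on a well-chosen $\K$, for example a small ball of Gaussians. The reach of the analysis is therefore decided by a geometric question: which posteriors fit in a geodesically convex set on which the KL loss is smooth? In one dimension, any finite collection of well-conditioned posteriors does. One might expect the same in general, with a smoothness constant that grows with the family.

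We show that this expectation fails for every $d\ge2$. First, a Gaussian prior and its posteriors after one linear and one logistic observation already lie in no such set (Theorem~\ref{thm:three}). Second, an open set of Gaussians cannot be combined with even one non-Gaussian distribution without losing both finite dimension and the quadratic upper bound on the loss (Theorem~\ref{thm:max}). In particular, the Gaussians are a maximal finite-dimensional geodesically convex family of densities. Third, the obstruction survives approximation and gives a linear lower bound on the regret of learners confined to such families (Theorem~\ref{thm:regret}). The proofs use one mechanism. Convexity lets us carry a tangent direction from one Gaussian to another and back. This round trip is an explicit multiplier on Hermite coefficients, and iterating it produces directions of arbitrarily high degree.

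\section{Related Work}

The analysis of \citet{yang} combines the Euclidean inexact gradient bound of \citet{bedi} with the comparison inequality of \citet{zhangsra}. The non-smoothness of entropy is a known difficulty for Wasserstein gradient methods \citep{wibisono}, and \citet{xuli} give examples in which the forward Euler scheme loses regularity and fails. Those results concern the unrestricted space. They leave open whether smoothness can be recovered on a suitable convex subset.

Restriction has worked well in two settings. The Gaussians are geodesically convex \citep{mccann,takatsu}, which underlies the guarantees of \citet{lambert} and \citet{diao}. Each elliptical family has the same geometry \citep{muzellec}. Compatible families of transport maps \citep{boissard} give flat convex sets, on which \citet{jiang} establish smoothness of the KL loss for mean-field inference. They also observe that cones of incompatible maps need not be geodesically convex. Our results exclude every convex enlargement of the Gaussians that is smooth or finite-dimensional, however it is constructed. We know of no earlier result of this kind.

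On the geometric side, \citet{santambrogio} show that Wasserstein geodesics need not preserve convex support, and hence need not preserve log-concavity. The closest work in spirit is that of \citet{lytchak}, who show that convex sets in a generic finite-dimensional Riemannian manifold are severely restricted. We borrow from them the principle that Jacobi fields constrain the tangent cones of a convex set. They argue by perturbing the metric. Our metric is fixed, infinite-dimensional and highly symmetric, so we compute the constraints explicitly.

\section{Smooth Geodesically Convex Families on Wasserstein Space}

This section fixes the notation, states the assumptions that we test, and lists cases in which they hold.

\subsection{Preliminaries}

Let $\mathcal P$ be the set of probability densities on $\R^d$ with finite second moment, and let $W$ be the $2$-Wasserstein distance. Write $\gamma=N(0,I)$ and $H(q)=\int q\log q$. For $\mu,q\in\mathcal P$, let $\nabla u$ be the Brenier map from $\mu$ to $q$, and put
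\[
\Log_\mu q=\nabla u-\id,\qquad [\mu,q]_s=(\id+s\Log_\mu q)_\#\mu\quad(0\le s\le1).
\]
The tangent space $T_\mu$ is the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$ in $L^2(\mu)$. A density is \emph{regular} if it is positive and $C^\infty$ on $\R^d$. We use the following published facts.
\begin{itemize}
\item[(F1)] $\Log_\mu q\in T_\mu$ and $[\mu,q]_s\in\mathcal P$. The optimal plan and the point $[\mu,q]_s$ depend continuously on $(\mu,q,s)$ \citep{ags}.
\item[(F2)] $H$ is lower semicontinuous and geodesically convex. Let $J$ be the absolutely continuous part of the distributional Hessian $D^2u$. Then $J\succ0$ $\mu$-a.e., and if $H(\mu)$ and $H(q)$ are finite,
\[
H([\mu,q]_s)=H(\mu)-\int\log\det\big((1-s)I+sJ\big)\,d\mu
\]
\citep{mccann,ags}.
\item[(F3)] The Brenier map between regular densities is a $C^\infty$ diffeomorphism of $\R^d$ \citep{cordero}. Hence the geodesic between them consists of regular densities.
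\item[(F4)] If $-\nabla^2\log p\succeq\lambda I$ with $\lambda>0$, then $W^2(q,p)\le2\KL(q\|p)/\lambda$ \citep{ottovillani}.
\end{itemize}
For fixed $\varphi\in C_c^\infty$, Taylor's formula gives
\begin{align}
\int\varphi\,d(q-\mu)&=\langle\nabla\varphi,\Log_\mu q\rangle_\mu+\mathcal O(W^2(\mu,q)),\label{eq:t1}\\
\int\varphi\,d[\mu,q]_s&=(1-s)\int\varphi\,d\mu+s\int\varphi\,dq+\mathcal O(W^2(\mu,q)).\label{eq:t2}
\end{align}
A learner plays $q_t$ against a target $p_t$. Its dynamic regret and the path length are
\[
\mathcal R(T)=\sum_{t=1}^T\KL(q_t\|p_t),\qquad V_T=\sum_{t<T}W(p_t,p_{t+1}).
\]

\subsection{Convexity and Smoothness of the Family}

\begin{assumption}\label{ass:convex}
(Convex family) The set $\K\subset\mathcal P$ contains $[q_0,q_1]_s$ whenever $q_0,q_1\in\K$ and $s\in[0,1]$.
\end{assumption}

Throughout, $\K$ denotes a convex family. \citet{yang} take a bounded parameter domain in order to bound the diameter of $\K$. We work on $\R^d$ so that Gaussian priors are allowed, and our results apply whether or not $\K$ is bounded.

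Let $p=e^{-U}$, where $U$ is convex with Lipschitz gradient, and let $F=\KL(\cdot\|p)$. The usual form of geodesic smoothness is the descent inequality
\begin{equation}\label{eq:descent}
F(q')\le F(q)+\big\langle\nabla\log(q/p),\Log_qq'\big\rangle_q+\tfrac L2W^2(q,q'),\qquad q,q'\in\K.
\end{equation}
Apply it at $q=[q_0,q_1]_s$ with $q'=q_0$ and $q'=q_1$, and average with weights $1-s$ and $s$. The linear terms cancel. Since $\int U\,dq$ is geodesically convex, we obtain a weaker condition that involves neither gradients nor the target.

\begin{assumption}\label{ass:smooth}
($L$-smooth family) $H$ is finite on $\K$, and for all $q_0,q_1\in\K$ and $s\in[0,1]$,
\begin{equation}\label{eq:chord}
(1-s)H(q_0)+sH(q_1)-H([q_0,q_1]_s)\le\tfrac L2s(1-s)W^2(q_0,q_1).
\end{equation}
\end{assumption}

We say that $\K$ has a \emph{quadratic upper bound} at $\mu\in\K$ if, for some $M<\infty$,
\begin{equation}\label{eq:growth}
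\KL(q\|\mu)\le M\,W^2(q,\mu)\qquad\text{for all }q\in\K.
\end{equation}

\begin{lemma}\label{lem:growth}
Let $\mu\in\K$ be Gaussian. Suppose that \eqref{eq:descent} holds at $q=\mu$, or that $\K$ is $L$-smooth and consists of regular densities. Then \eqref{eq:growth} holds at $\mu$.
\end{lemma}

The next proposition collects positive cases, which are essentially known \citep{takatsu,jiang}. Call $p$ \emph{well-conditioned} if $\lambda I\preceq-\nabla^2\log p\preceq\lambda^{-1}I$ for some $\lambda>0$.

\begin{proposition}\label{prop:positive}
Each of the following lies in a bounded, finite-dimensional convex family that is $L$-smooth for some $L$: (a) all Gaussians sufficiently close to a given one; (b) any two well-conditioned densities on $\R^d$; (c) any finite set of well-conditioned densities on $\R$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:basic}.

\section{Lower Bounds on Wasserstein Space}

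We first express smoothness and finite dimension through tangent cones. We then compute how these cones move between Gaussians and derive the three main theorems.

\subsection{Tangent Cones and Hermite Coordinates}

For $\mu\in\K$, let $C_\mu\subset T_\mu$ be the closed convex cone generated by $\{\Log_\mu q:q\in\K\}$. It is \emph{locally compact} if its bounded subsets are precompact in $L^2(\mu)$. A cone that is not locally compact spans an infinite-dimensional space.

\begin{lemma}\label{lem:cone}
Let $\mu\in\K$ be Gaussian.
\begin{itemize}
\item[(a)] If \eqref{eq:growth} holds at $\mu$, then $C_\mu$ is locally compact.
\item[(b)] Suppose that $C_\mu$ spans a space of dimension at least $N$. Then there are $\eta>0$ and finitely many points of $\K$ such that every convex family coming within distance $\eta$ of each of them has Hausdorff dimension at least $N$. In particular, $\K$ does.
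\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cone}.
\end{proof}

A \emph{frame} for a centered Gaussian $\mu$ is a matrix $A$ with $\mu=A_\#\gamma$. In this frame we represent $v=\nabla\psi\in T_\mu$ by $f(z)=\psi(Az)$, so that $v(Az)=A^{-\top}\nabla f(z)$. This identifies $T_\mu$ with the Sobolev space $W^{1,2}(\gamma)$ modulo constants. We expand $f=\sum_{\alpha\ne0}f_\alpha h_\alpha$ in monic Hermite polynomials. With $\partial_i^*=z_i-\partial_i$, they satisfy
\[
\partial_ih_\alpha=\alpha_ih_{\alpha-e_i},\qquad\partial_i^*h_\alpha=h_{\alpha+e_i},\qquad\|h_\alpha\|_\gamma^2=\alpha!.
\]
For a symmetric matrix $Q$, put $\cE(Q)=\sum_{i,j}Q_{ij}\partial_i^*\partial_j$. Both $\cE(Q)$ and composition with an orthogonal matrix preserve the Hermite degree $|\alpha|$.

Suppose that the frame is $OD$, with $O$ orthogonal and $D=\diag(\sigma_1,\dots,\sigma_d)\succ0$. We write
\[
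\omega_\alpha=\sum_i\frac{\alpha_i}{\sigma_i^2},\qquad\theta_\alpha=\frac{\alpha_1}{\sigma_1^2\,\omega_\alpha}\in[0,1],\qquad\text{so that}\qquad\|v\|_\mu^2=\sum_\alpha\omega_\alpha\,\alpha!\,f_\alpha^2.
\]
The \emph{support} $\A$ of $C_\mu$ in this frame is the set of $\alpha$ such that $f_\alpha\ne0$ for some $f\in C_\mu$. For each $\alpha\in\A$, the set $\{f\in C_\mu:f_\alpha\neq0\}$ is open and dense in $C_\mu$. By Baire's theorem, some $f\in C_\mu$ has \emph{full support}: $f_\alpha\ne0$ for all $\alpha\in\A$.

\subsection{Moving Directions between Gaussians}

\begin{lemma}\label{lem:transfer}
(Transfer) Let $\mu$ and $\nu=B_\#\mu$ be centered Gaussians in $\K$, with $B$ symmetric positive definite. Suppose that the geodesic from $\mu$ to $\nu$ can be prolonged beyond $\nu$ inside $\K$. In frames $A$ for $\mu$ and $BA$ for $\nu$, the equation
\begin{equation}\label{eq:transfer}
\cE\big((A^\top BA)^{-1}\big)\,g=\cE\big((A^\top A)^{-1}\big)\,f
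\end{equation}
defines a linear homeomorphism $f\mapsto g$ from $T_\mu$ to $T_\nu$. It maps $C_\mu$ into $C_\nu$.
\end{lemma}

\begin{lemma}\label{lem:trip}
(Round trip) Let $\mu=D_\#\gamma$ and $B_b=\diag(b,1,\dots,1)$. Suppose that $(B_b)_\#\mu\in\K$ for all $b$ in an open interval around $1$. For each such $b$, the cone $C_\mu$ is invariant under the operator $\mathcal M_b$ given in the frame $D$ by
\begin{equation}\label{eq:mult}
\mathcal M_bh_\alpha=m_b(\theta_\alpha)h_\alpha,\qquad m_b(\theta)=1+\frac{(b-1)^2\,\theta(1-\theta)}{\big(b(1-\theta)+\theta\big)^2}.
\end{equation}
If $\{\theta_\alpha:\alpha\in\A\}$ is dense in $[0,1]$, then $C_\mu$ is not locally compact.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:transfer}. The excess $m_b-1$ reflects the positive curvature of Wasserstein space. It vanishes when $d=1$, since then every $\theta_\alpha$ equals $1$.

\subsection{A Stream of Two Observations}

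Start from the prior $\pi_0$ below. Observe the value $0$ for $x_1$ plus $N(0,2)$ noise, and then a positive logistic label with feature vector $e_1+e_2$. The successive distributions are
\[
\pi_0=N\big(0,\diag(2,1,\dots,1)\big),\qquad\pi_1=\gamma,\qquad\pi_2(x)=\frac{2\gamma(x)}{1+e^{-x_1-x_2}}.
\]
All three satisfy $\frac12I\preceq-\nabla^2\log\pi_i\preceq\frac32I$.

\begin{theorem}\label{thm:three}
(Two observations) Let $d\ge2$. Every convex family containing $\pi_0,\pi_1,\pi_2$ has infinite Hausdorff dimension and is not $L$-smooth for any $L$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

By Proposition~\ref{prop:positive}, both the number of targets and the dimension $d=2$ are the smallest possible.

\subsection{Maximality of the Gaussians}

A \emph{Gaussian patch} is a set $\{N(m,\Sigma):\Sigma\in\mathcal U\}$, where $m$ is fixed and $\mathcal U$ is a nonempty open set of positive definite matrices. The patch may be arbitrarily small. Once a patch is present, any non-Gaussian density can take the place of $\pi_2$.

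\begin{theorem}\label{thm:max}
(Maximality) Let $d\ge2$, and let the convex family $\K$ contain a Gaussian patch and a non-Gaussian density. Then:
\begin{itemize}
\item[(a)] $\K$ has infinite Hausdorff dimension.
\item[(b)] For every $\mu$ in the patch, $\displaystyle\sup_{q\in\K\setminus\{\mu\}}\KL(q\|\mu)/W^2(q,\mu)=\infty$.
\item[(c)] If the non-Gaussian density is regular, then $\K$ is not $L$-smooth for any $L$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:max}.
\end{proof}

Part (a) covers every family that is a locally H\"older image of a subset of some $\R^N$. Thus a Gaussian patch and a single non-Gaussian mixture or skew-normal density have no convex parametric extension of this kind.

\textbf{Remark:} With exact gradients, Appendix B of \citet{yang} rests on the one-step inequality
\[
W^2(q_{t+1},p_t)\le W^2(q_t,p_t)-\Phi\,\KL(q_t\|p_t)\qquad\text{for all }q_t\in\K,
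\]
with a constant $\Phi>0$. Its left side is nonnegative, so it implies \eqref{eq:growth} at $p_t$. By part (b), no update rule satisfies this inequality on such a $\K$, even when the target is a Gaussian in the patch.

\subsection{Lower Bound on the Dynamic Regret}

A family need not contain the targets to be useful, since it might approximate them well. The next theorem excludes this too.

\begin{theorem}\label{thm:regret}
(Linear regret) Let $d\ge2$.
\begin{itemize}
\item[(a)] For all $L$ and $N$ there is $c=c(d,L,N)>0$ with the following property. Let $p_t$ equal $\pi_0,\pi_1,\pi_2$ on three consecutive blocks of at least $\lfloor T/3\rfloor$ rounds, so that $V_T<2$. If the convex family $\K$ is $L$-smooth, or has Hausdorff dimension at most $N$, then every sequence $q_t\in\K$ has $\mathcal R(T)\ge c\lfloor T/3\rfloor$.
\item[(b)] Let the convex family $\K$ contain a Gaussian patch. Suppose that it has finite Hausdorff dimension, or satisfies \eqref{eq:growth} at one point of the patch. For the constant target $p(x)=\gamma(x)\prod_i2/(1+e^{-x_i})$, every sequence $q_t\in\K$ has $\mathcal R(T)\ge c_0\,dT$, where $c_0>0$ is a universal constant.
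\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

The family may depend on $T$, and the learner may know all targets in advance. In particular, no batch size or step size removes the bound. The theorem does not contradict the conditional bound of \citet{yang}. It shows that the hypotheses of that bound cannot be met on this stream, even by approximation with a fixed smoothness constant.

\section{Conclusion}

We determined how far the smooth, geodesically convex analysis of online sampling extends from the Gaussian case. In one dimension it accommodates any finite set of well-conditioned posteriors. In higher dimensions it cannot add one non-Gaussian posterior to a Gaussian patch, and it already fails on a stream of two observations. Our lower bounds apply to learners confined to smooth or finite-dimensional convex families. They do not restrict Langevin or proximal methods on the full space, or methods that use convexity in another geometry. The constant in Theorem~\ref{thm:regret}(a) comes from a limiting argument and is not explicit. We do not know whether it can be chosen independently of $L$ and $N$.

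\begin{thebibliography}{99}

\bibitem[Ambrosio et~al.(2008)]{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem[Bedi et~al.(2018)]{bedi} A.~S. Bedi, P.~Sarma, and K.~Rajawat. Tracking moving agents via inexact online gradient descent algorithm. \emph{IEEE J. Sel. Top. Signal Process.}, 2018.

\bibitem[Boissard et~al.(2015)]{boissard} E.~Boissard, T.~Le~Gouic, and J.-M. Loubes. Distribution's template estimate with Wasserstein metrics. \emph{Bernoulli}, 2015.

\bibitem[Caffarelli(2000)]{caffarelli} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 2000.

\bibitem[Cordero-Erausquin and Figalli(2019)]{cordero} D.~Cordero-Erausquin and A.~Figalli. Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.}, 2019.

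\bibitem[De~Philippis and Figalli(2013)]{dephilippis} G.~De~Philippis and A.~Figalli. Second order stability for the Monge--Amp\`ere equation and strong Sobolev convergence of optimal transport maps. \emph{Anal. PDE}, 2013.

\bibitem[Diao et~al.(2023)]{diao} M.~Diao, K.~Balasubramanian, S.~Chewi, and A.~Salim. Forward-backward Gaussian variational inference via JKO in the Bures--Wasserstein space. arXiv:2304.05398, 2023.

\bibitem[Gigli(2011)]{gigli} N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.}, 2011.

\bibitem[Jiang et~al.(2023)]{jiang} Y.~Jiang, S.~Chewi, and A.-A. Pooladian. Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. arXiv:2312.02849, 2023.

\bibitem[Lambert et~al.(2022)]{lambert} M.~Lambert, S.~Chewi, F.~Bach, S.~Bonnabel, and P.~Rigollet. Variational inference via Wasserstein gradient flows. arXiv:2205.15902, 2022.

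\bibitem[Lytchak and Petrunin(2022)]{lytchak} A.~Lytchak and A.~Petrunin. About every convex set in any generic Riemannian manifold. \emph{J. Reine Angew. Math.}, 2022.

\bibitem[McCann(1997)]{mccann} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 1997.

\bibitem[Muzellec and Cuturi(2018)]{muzellec} B.~Muzellec and M.~Cuturi. Generalizing point embeddings using the Wasserstein space of elliptical distributions. In \emph{NeurIPS}, 2018.

\bibitem[Otto and Villani(2000)]{ottovillani} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 2000.

\bibitem[Santambrogio and Wang(2016)]{santambrogio} F.~Santambrogio and X.-J. Wang. Convexity of the support of the displacement interpolation: counterexamples. \emph{Appl. Math. Lett.}, 2016.

\bibitem[Takatsu(2011)]{takatsu} A.~Takatsu. Wasserstein geometry of Gaussian measures. \emph{Osaka J. Math.}, 2011.

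\bibitem[Wibisono(2018)]{wibisono} A.~Wibisono. Sampling as optimization in the space of measures: the Langevin dynamics as a composite optimization problem. In \emph{COLT}, 2018.

\bibitem[Xu and Li(2024)]{xuli} Y.~Xu and Q.~Li. Forward-Euler time-discretization for Wasserstein gradient flows can be wrong. arXiv:2406.08209, 2024.

\bibitem[Yang et~al.(2023)]{yang} Y.~Yang, C.~Liu, and Z.~Zhang. Particle-based online Bayesian sampling. arXiv:2302.14796, 2023.

\bibitem[Zhang and Sra(2016)]{zhangsra} H.~Zhang and S.~Sra. First-order methods for geodesically convex optimization. In \emph{COLT}, 2016.

\end{thebibliography}

\appendix

\section{Proofs of Lemma~\ref{lem:growth} and Proposition~\ref{prop:positive}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $\mu$ have covariance $\Sigma$. For $q\in\K$, put $v=\Log_\mu q$ and
\[
\Delta=H(q)-H(\mu)-\langle\nabla\log\mu,v\rangle_\mu.
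\]
Since $\log\mu$ is quadratic, $\KL(q\|\mu)=\Delta+\frac12\int v^\top\Sigma^{-1}v\,d\mu$. It suffices to show that $\Delta\le\frac L2\|v\|_\mu^2$.

Under \eqref{eq:descent}, this follows from $U(x+v)\ge U(x)+\nabla U(x)\cdot v$.

Under the second hypothesis, \eqref{eq:chord} and (F2) give
\[
H(q)-H(\mu)\le-\int s^{-1}\log\det(I+s\nabla v)\,d\mu+\tfrac L2\|v\|_\mu^2.
\]
As $s\downarrow0$, the integrand increases to $\operatorname{div}v$, so monotone convergence applies. The field $v$ is smooth by (F3), lies in $L^2(\mu)$, and has $\operatorname{div}v\ge-d$. Integration by parts against increasing cutoffs therefore gives $-\int\operatorname{div}v\,d\mu=\langle\nabla\log\mu,v\rangle_\mu$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
(a) The Gaussians form a finite-dimensional Riemannian manifold whose minimizing geodesics are Wasserstein geodesics \citep{takatsu}. A small closed ball is compact and convex, and the smooth function $H$ has bounded Hessian on it.

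For (b) and (c), the contraction theorem of \citet{caffarelli}, applied in both directions, shows that a Brenier map between well-conditioned densities has Jacobian between $aI$ and $a^{-1}I$ for some $a>0$.

(b) Take the geodesic segment between the two densities. By (F2), $s\mapsto H([\mu,\nu]_s)$ has bounded second derivative on $[0,1]$.

(c) Let $S_1,\dots,S_n$ be the increasing maps from $\gamma$ to the given densities, and take $\K=\{S_\#\gamma:S\in\operatorname{conv}(S_1,\dots,S_n)\}$. On the line, $S\mapsto S_\#\gamma$ is an isometry from the increasing maps in $L^2(\gamma)$, and it sends segments to geodesics. Along a segment with direction $v$, the second derivative of $H$ is at most $a^{-2}\|v'\|_\gamma^2$. On the finite-dimensional span of the $S_i$, this is at most $L\|v\|_\gamma^2$ for some $L$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cone}}\label{app:cone}

\begin{proof}
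(a) Translate so that $\mu$ is centered, and use a frame $OD$. Let $C^0=\{\lambda\Log_\mu q:\lambda\ge0,\ q\in\K\}$. For $v\in C^0$ and small $\epsilon>0$, the density $q_\epsilon=(\id+\epsilon v)_\#\mu$ lies in $\K$, and $\Log_\mu q_\epsilon=\epsilon v$. For $\varphi\in C_c^\infty$, the variational formula for KL gives
\[
\epsilon\int\varphi\,dq_\epsilon-\log\int e^{\epsilon\varphi}\,d\mu\le\KL(q_\epsilon\|\mu)\le M\epsilon^2\|v\|_\mu^2.
\]
Divide by $\epsilon^2$, use \eqref{eq:t1}, and let $\epsilon\to0$:
\[
\langle\nabla\varphi,v\rangle_\mu-\tfrac12\operatorname{Var}_\mu\varphi\le M\|v\|_\mu^2.
\]
By density, this also holds for polynomials. Let $f$ represent $v$, and choose $\varphi(ODz)=\sum_{|\alpha|\le n}\omega_\alpha f_\alpha h_\alpha(z)$. Letting $n\to\infty$ yields
\[
\sum_\alpha\omega_\alpha^2\,\alpha!\,f_\alpha^2\le2M\sum_\alpha\omega_\alpha\,\alpha!\,f_\alpha^2.
\]
Since $\omega_\alpha\to\infty$ as $|\alpha|\to\infty$, bounded subsets of $C^0$ are precompact.

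It remains to show that $\overline{C^0}$ is convex, for then it equals $C_\mu$. Given $v_0,v_1\in C^0$, let $r_\epsilon\in\K$ be the midpoint of $(\id+\epsilon v_0)_\#\mu$ and $(\id+\epsilon v_1)_\#\mu$. All three points are at distance $\mathcal O(\epsilon)$ from $\mu$. Hence $\epsilon^{-1}\Log_\mu r_\epsilon$ is bounded in $C^0$. By \eqref{eq:t1} and \eqref{eq:t2}, it converges weakly to $(v_0+v_1)/2$. Precompactness makes the convergence strong.

(b) Choose $q_1,\dots,q_N\in\K$ such that the vectors $v_i=\Log_\mu q_i$ are linearly independent. Since $v_i\in T_\mu$, there are $\varphi_j\in C_c^\infty$ with $\langle\nabla\varphi_j,v_i\rangle_\mu=\delta_{ij}$. Define the $W$-Lipschitz map
\[
\Gamma(q)=\epsilon^{-1}\Big(\int\varphi_j\,d(q-\mu)\Big)_{j\le N}.
\]
Suppose that a convex family $\K'$ contains points $q_0',q_1',\dots,q_N'$ within $\eta=\epsilon^2$ of $\mu,[\mu,q_1]_\epsilon,\dots,[\mu,q_N]_\epsilon$, respectively. Fix a closed ball $\mathcal B$ in the open simplex $\{t\in\R^N:t_i>0,\ \sum t_i<1\}$. For $t\in\mathcal B$, put
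\[
t_0=1-\sum_{i=1}^Nt_i,\qquad r_0=q_0',\qquad r_i=[r_{i-1},q_i']_{t_i/(t_0+\dots+t_i)}.
\]
These points lie in $\K'$, depend continuously on $t$, and are at distance $\mathcal O(\epsilon)$ from $\mu$. By \eqref{eq:t1} and \eqref{eq:t2}, $\Gamma(r_N(t))=t+\mathcal O(\epsilon)$, uniformly in $t$ and $\K'$.

Fix $\epsilon$ so that the error is less than half the radius of $\mathcal B$. For $y$ in the concentric ball of half the radius, $t\mapsto y+t-\Gamma(r_N(t))$ maps $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, so $y\in\Gamma(\K')$. Thus a Lipschitz image of $\K'$ contains a ball of $\R^N$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:transfer} and~\ref{lem:trip}}\label{app:transfer}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
The weak form of \eqref{eq:transfer} is
\begin{equation}\label{eq:weak}
\int\nabla\chi^\top(A^\top BA)^{-1}\nabla g\,d\gamma=\int\nabla\chi^\top(A^\top A)^{-1}\nabla f\,d\gamma\qquad(\chi\in C_c^\infty).
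\end{equation}
Both matrices are positive definite. By the Lax--Milgram theorem, $f\mapsto g$ is a linear homeomorphism. It therefore suffices to prove the inclusion for $v=\Log_\mu q$ with $q\in\K$.

Let $q_\epsilon=[\mu,q]_\epsilon$, and put
\[
w_\epsilon=\epsilon^{-1}\big(\Log_\nu q_\epsilon-\Log_\nu\mu\big).
\]
The geodesic can be prolonged, so $-\Log_\nu\mu\in C_\nu$. Hence $w_\epsilon\in C_\nu$.

We bound $w_\epsilon$ by the linear case of a standard stability argument \citep[see][]{gigli}. Let $X\sim\mu$ and $Y=BX\sim\nu$, and write $|a|_B^2=a^\top Ba$. For any $X'\sim q_\epsilon$ coupled with $X$,
\[
\E|X'-X|_B^2=\E|X'|_B^2+\E|X|_B^2-2\,\E[X'\cdot Y].
\]
Only the last term depends on the coupling. The left side is therefore minimized by the optimal coupling of $Y$ and $X'$, which is $X'=X+\epsilon w_\epsilon(Y)$. Comparing with $X'=X+\epsilon v(X)$ gives
\[
\E|w_\epsilon(Y)|_B^2\le\E|v(X)|_B^2.
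\]
Thus $w_\epsilon$ has a weak limit point $w$ as $\epsilon\to0$. Closed convex sets are weakly closed, so $w\in C_\nu$.

For $\varphi\in C_c^\infty$ we have $\E\varphi(X+\epsilon w_\epsilon(Y))=\E\varphi(X+\epsilon v(X))$. Expanding in $\epsilon$ and passing to the limit gives
\[
\E[\nabla\varphi(X)\cdot w(BX)]=\E[\nabla\varphi(X)\cdot v(X)].
\]
Substitute $\chi=\varphi\circ A$, $v(Az)=A^{-\top}\nabla f(z)$ and $w(BAz)=B^{-1}A^{-\top}\nabla g(z)$. The result is \eqref{eq:weak}, so $w$ is the image of $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trip}]
The densities $(B_b)_\#\mu$ form a geodesic, so Lemma~\ref{lem:transfer} applies in both directions between $\mu$ and $(B_b)_\#\mu$. For diagonal $Q$, we have $\cE(Q)h_\alpha=(\sum_iQ_{ii}\alpha_i)h_\alpha$. In the frames $D$ and $B_bD$, with $\theta=\theta_\alpha$, the outward and return maps therefore multiply the coefficient of $h_\alpha$ by
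\begin{equation}\label{eq:oneway}
\frac1{1-\theta+\theta b^{-1}}\qquad\text{and}\qquad\frac{1-\theta+\theta b^{-2}}{1-\theta+\theta b^{-1}},
\end{equation}
respectively. Their product is $m_b(\theta)$.

For $b\ne1$, the inequality $(b(1-\theta)+\theta)^2\ge4b\theta(1-\theta)$ shows that $m_b$ has a unique maximum on $[0,1]$, at $\theta=b/(1+b)$. The set $\Theta=\{\theta_\alpha:\alpha\in\A\}$ is countable, so we can choose an admissible $b\ne1$ with $b/(1+b)\notin\Theta$. If $\Theta$ is dense, then for every $\alpha\in\A$ there is $\beta\in\A$ with $m_b(\theta_\beta)>m_b(\theta_\alpha)$.

Take $f\in C_\mu$ with full support, and normalize $\mathcal M_b^nf$ to have norm one in $T_\mu$. Its coefficient at $\alpha$ is $\mathcal O\big((m_b(\theta_\alpha)/m_b(\theta_\beta))^n\big)$. Every coefficient thus tends to zero, and these unit vectors of $C_\mu$ have no convergent subsequence.
\end{proof}

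\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

\begin{proof}
Let $\K_0$ consist of all densities obtained from $\pi_0,\pi_1,\pi_2$ by finitely many geodesic interpolations. It is the smallest convex family containing them, so it suffices to treat $\K_0$. By (F2) and (F3), its members are regular and have finite entropy.

Put $a=(e_1+e_2)/\sqrt2$. The density $\pi_2$ differs from $\gamma$ only in the factor along $a$. Hence $\Log_\gamma\pi_2=\nabla[\psi(a\cdot x)]$, where $S(t)=t+\psi'(t)$ is the increasing map from $N(0,1)$ to that factor.

The function $\psi$ is not a polynomial. Indeed, $\pi_2\le2\gamma$ gives $\E e^{S(Z)^2/4}<\infty$ for $Z\sim N(0,1)$. A polynomial $S$ would then be affine, and $\pi_2$ would be Gaussian. So infinitely many Hermite coefficients of $\psi$ are nonzero. Moreover,
\[
h_k(a\cdot x)=2^{-k/2}\sum_{n=0}^k\binom knh_n(x_1)h_{k-n}(x_2).
\]
For infinitely many $k$, the support of $C_\gamma$ therefore contains all indices $(n,k-n,0,\dots,0)$ with $0\le n\le k$.

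The Gaussian $\mu=N(0,\diag(3/2,1,\dots,1))$ is an interior point of the geodesic from $\pi_1$ to $\pi_0$. By Lemma~\ref{lem:transfer} and \eqref{eq:oneway}, the transfer from $\gamma$ to $\mu$ multiplies each coefficient by a positive number. The support of $C_\mu$ thus contains the same indices. Their values $\theta_\alpha=n/(n+\frac32(k-n))$ are dense in $[0,1]$.

By Lemma~\ref{lem:trip}, $C_\mu$ is not locally compact. Lemma~\ref{lem:cone}(b) gives infinite Hausdorff dimension. Lemmas~\ref{lem:growth} and~\ref{lem:cone}(a) exclude $L$-smoothness.
\end{proof}

\section{Proof of Theorem~\ref{thm:max}}\label{app:max}

Translate so that the patch is centered. We first show that, in a suitable frame, the support cannot have two consecutive gaps.

\begin{lemma}\label{lem:gaps}
After an orthogonal change of coordinates, the patch contains a Gaussian $\mu=D_\#\gamma$ whose support $\A$ in the frame $D$ has the following property. If $\alpha\in\A$, $i\ne j$, $\alpha_j\ge1$ and $\tau=e_i-e_j$, then $\alpha+\tau\in\A$ or $\alpha+2\tau\in\A$.
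\end{lemma}

\begin{proof}
Fix a diagonal $D\succ0$ such that the open set $\mathcal V$ of orthogonal matrices $O$ with $OD^2O^\top\in\mathcal U$ is nonempty. For $O\in\mathcal V$, let $\A(O)$ be the support of the cone at $(OD)_\#\gamma$ in the frame $OD$.

Lemma~\ref{lem:transfer} applies between any two members of the patch. On each Hermite degree, transfer from the frame $OD$ to the frame $O'D$ is a finite matrix. It depends smoothly on $O'$ and equals the identity at $O'=O$. Hence each set $\{O\in\mathcal V:\alpha\in\A(O)\}$ is open. By Baire's theorem, some $O\in\mathcal V$ lies on the boundary of none of these countably many sets. Change coordinates so that this $O$ is $I$, and put $\A=\A(I)$. Then
\begin{equation}\label{eq:generic}
\beta\notin\A\quad\Longrightarrow\quad\beta\notin\A(O)\ \text{ for all $O$ in a neighborhood of $I$ depending on $\beta$.}
\end{equation}

Let $\Omega=e_ie_j^\top-e_je_i^\top$. Let $B(t)$ be the matrix of the Brenier map from $\mu$ to $(e^{t\Omega}D)_\#\gamma$. Then $e^{t\Omega}D=B(t)DR(t)$ with $R(t)$ orthogonal. At $t=0$ this gives $\Omega D=\dot BD+D\dot R$, with $\dot B$ symmetric and $\dot R$ antisymmetric. The unique solution is
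\[
\dot B=\frac{\sigma_j^2-\sigma_i^2}{\sigma_i^2+\sigma_j^2}\,(e_ie_j^\top+e_je_i^\top),\qquad\dot R=r\Omega,\qquad r=\frac{2\sigma_i\sigma_j}{\sigma_i^2+\sigma_j^2}>0.
\]
Take $f\in C_\mu$. In the frame $e^{t\Omega}D$, its transfer is $f(t)=g(t)\circ R(t)$, where $\cE((DB(t)D)^{-1})g(t)=\cE(D^{-2})f$. Differentiate at $t=0$, separately on each Hermite degree:
\[
\cE(D^{-2})\dot g=\frac r2\big(\sigma_i^{-2}-\sigma_j^{-2}\big)(\partial_j^*\partial_i+\partial_i^*\partial_j)f,\qquad\dot f=\dot g+r(\partial_j^*\partial_i-\partial_i^*\partial_j)f.
\]
Since $\omega_{\beta\pm\tau}=\omega_\beta\pm(\sigma_i^{-2}-\sigma_j^{-2})$, the coefficient of $h_\beta$ is
\begin{equation}\label{eq:rec}
\dot f_\beta=\frac r{2\omega_\beta}\Big[(\omega_\beta+\omega_{\beta+\tau})(\beta_i+1)f_{\beta+\tau}-(\omega_\beta+\omega_{\beta-\tau})(\beta_j+1)f_{\beta-\tau}\Big].
\end{equation}
A term whose index has a negative entry is omitted.

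Suppose that neither $\beta=\alpha+\tau$ nor $\beta+\tau$ lies in $\A$. Choose $f$ with $f_\alpha\ne0$. The first term of \eqref{eq:rec} vanishes and the second does not, so $\dot f_\beta\ne0$. This contradicts \eqref{eq:generic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Take $\mu$ and $\A$ from Lemma~\ref{lem:gaps}.

\emph{Step 1: each occupied degree is well filled.} Suppose that $\A$ contains an index of degree $k$. Applying Lemma~\ref{lem:gaps} repeatedly with $i=1$ gives $ke_1\in\A$. Applying it next with $i=2$ and $j=1$ shows that $\A$ contains indices $(n,k-n,0,\dots,0)$ in which $n$ descends from $k$ to $0$ by steps of size at most two.

\emph{Step 2: the occupied degrees are unbounded.} Suppose instead that the largest one is $k$. If $k\le2$, then every $\Log_\mu q$ is affine and every $q\in\K$ is Gaussian. So $k\ge3$. For $f\in C_\mu$, define the leading form
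\[
P_f(z)=\sum_{|\alpha|=k}f_\alpha z^\alpha.
\]
If $f$ represents $\Log_\mu q$, then $\frac12|Dz|^2+f(z)$ is convex by Brenier's theorem. Hence so is
\[
P_f(z)=\lim_{\lambda\to\infty}\lambda^{-k}\big(\tfrac12|\lambda Dz|^2+f(\lambda z)\big).
\]
Convexity survives nonnegative combinations and limits, so $P_f$ is convex for every $f\in C_\mu$.

Fix $b\ne1$ close to $1$, and let $m_*$ be the maximum of $m_b(\theta_\alpha)$ over $\alpha\in\A$ with $|\alpha|=k$. By \eqref{eq:mult}, $m_b(\theta_\alpha)>1$ exactly when $0<\alpha_1<k$. Since $k\ge3$, Step 1 supplies such an index, so $m_*>1$. Take $f$ with full support. Then $m_*^{-n}P_{\mathcal M_b^nf}$ converges to a nonzero convex form $P$, all of whose monomials have $0<\alpha_1<k$.

This form vanishes on the line $\R e_1$ and on the hyperplane $e_1^\perp$. Every point is the midpoint of a point of each, so $P\le0$. But $0=2P(0)\le P(z)+P(-z)$, which forces $P=0$. This contradiction proves Step 2.

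\emph{Step 3: conclusion.} By Steps 1 and 2, $\{\theta_\alpha:\alpha\in\A\}$ is dense in $[0,1]$. By Lemma~\ref{lem:trip}, $C_\mu$ is not locally compact. Lemma~\ref{lem:transfer} embeds $C_\mu$ in the cone at any other member of the patch by a linear homeomorphism, so none of those cones is locally compact. Parts (a) and (b) now follow from Lemma~\ref{lem:cone}.

For (c), the regular members of $\K$ form a convex family by (F3). It contains the patch and a non-Gaussian density. If it were $L$-smooth, Lemma~\ref{lem:growth} would contradict part (b) for this family.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Write $\mu_n\Rightarrow\mu$ if $W(\mu_n,\mu)\to0$ and $H(\mu_n)\to H(\mu)<\infty$. We need this convergence to be preserved by interpolation. The convexity argument below is related to the second-order stability theorem of \citet{dephilippis}, but needs no bounds on the approximating densities.

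\begin{lemma}\label{lem:stable}
Let $\mu_n,\nu_n\in\mathcal P$, and let $\mu,\nu$ be regular. If $\mu_n\Rightarrow\mu$ and $\nu_n\Rightarrow\nu$, then $[\mu_n,\nu_n]_s\Rightarrow[\mu,\nu]_s$ for all $s\in(0,1)$.
\end{lemma}

\begin{proof}
By (F1) and lower semicontinuity, it suffices to show that $\limsup H([\mu_n,\nu_n]_s)\le H([\mu,\nu]_s)$.

First, $\mu_n\to\mu$ in $L^1$. Indeed, with $\bar\mu_n=(\mu_n+\mu)/2$,
\[
\KL(\mu_n\|\bar\mu_n)+\KL(\mu\|\bar\mu_n)=H(\mu_n)+H(\mu)-2H(\bar\mu_n).
\]
The right side has nonpositive upper limit by lower semicontinuity, and Pinsker's inequality gives the claim.

Next, let $u_n$ and $u$ be the Brenier potentials from $\mu_n$ to $\nu_n$ and from $\mu$ to $\nu$. Since $\mu$ has full support, the convex domain of $u_n$ eventually contains any given ball. The optimal plans converge, so every point $(x',\nabla u(x'))$ is a limit of points on the graphs of $\partial u_n$. Let $x_n\to x$ and $y_n\in\partial u_n(x_n)$. If $y_n$ were unbounded, monotonicity would give a unit vector $e$ with $e\cdot(x-x')\ge0$ for all $x'$, which is impossible. Any limit point $y$ satisfies $(y-\nabla u(x'))\cdot(x-x')\ge0$ for all $x'$, so $y=\nabla u(x)$. Thus $\partial u_n\to\nabla u$ locally uniformly, and $D^2u_n\to D^2u$ as distributions.

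Let $J_n$ and $J$ be as in (F2); the field $J$ is smooth by (F3). On positive definite matrices, define
\[
\Psi(J)=\operatorname{tr}\log\Big(I+\frac{1-s}sJ^{-1}\Big).
\]
The function $a\mapsto\log(1+\frac{1-s}{sa})$ is nonnegative, convex and decreasing. Hence $\Psi$ is nonnegative and convex, and $G=-\nabla\Psi(J)$ is a smooth positive semidefinite matrix field. Applying (F2) at $s$ and at $1$ gives
\begin{equation}\label{eq:psi}
H([\mu_n,\nu_n]_s)=H(\nu_n)-d\log s-\int\Psi(J_n)\,d\mu_n,
\end{equation}
and the same identity holds for the limit pair.

Take $\chi\in C_c^\infty$ with $0\le\chi\le1$. We have $\Psi(J_n)\ge\Psi(J)+\langle G,J\rangle-\langle G,J_n\rangle$ and $0\preceq J_n\,dx\preceq D^2u_n$. Therefore
\begin{align*}
\int\Psi(J_n)\,d\mu_n&\ge\int\chi\min(\mu_n,\mu)\,\Psi(J_n)\,dx\\
&\ge\int\chi\min(\mu_n,\mu)\big(\Psi(J)+\langle G,J\rangle\big)\,dx-\int\chi\mu\,\langle G,D^2u_n\rangle.
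\end{align*}
The last line converges to $\int\chi\Psi(J)\,d\mu$. Let $\chi\uparrow1$ and substitute in \eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
(a) We have $W(\pi_0,\pi_1)=\sqrt2-1$. Since $\pi_2\le2\gamma$, (F4) gives $W(\pi_1,\pi_2)\le\sqrt{2\log2}$. Thus $V_T<2$.

It suffices to find $c>0$ such that every admissible $\K$ satisfies $\max_i\inf_{q\in\K}\KL(q\|\pi_i)\ge c$. Suppose that there is none. Then there are admissible families $\K_n$ ($n\ge1$) and points $q_{n,i}\in\K_n$ with $\KL(q_{n,i}\|\pi_i)\to0$ for $i=0,1,2$. By (F4), $W(q_{n,i},\pi_i)\to0$. Since $\log\pi_i$ is continuous with quadratic growth, $\int\log\pi_i\,dq_{n,i}\to H(\pi_i)$. Hence $q_{n,i}\Rightarrow\pi_i$.

Let $\K_0$ be the family from Appendix~\ref{app:three}. By Lemma~\ref{lem:stable} and induction on the number of interpolations, each $q\in\K_0$ admits $q_n\in\K_n$ with $q_n\Rightarrow q$.

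If infinitely many $\K_n$ are $L$-smooth, Lemma~\ref{lem:stable} lets us pass to the limit in \eqref{eq:chord}. Then $\K_0$ is $L$-smooth, contrary to Theorem~\ref{thm:three}. Otherwise, all but finitely many $\K_n$ have dimension at most $N$. But Appendix~\ref{app:three} exhibits a cone of $\K_0$ with infinite-dimensional span. Lemma~\ref{lem:cone}(b), applied with $N+1$, then gives dimension at least $N+1$ for all large $n$. This is again a contradiction.

(b) By Theorem~\ref{thm:max}, $\K$ consists of Gaussians. Write $p=\rho^{\otimes d}$, and let $c_0$ be the infimum of $\KL(\cdot\|\rho)$ over one-dimensional Gaussians. If $c_0=0$, then by (F4) $\rho$ would be a $W$-limit of Gaussians, and hence Gaussian. So $c_0>0$. Since $p$ is a product, any Gaussian $q$ with marginals $q^{(i)}$ satisfies
\[
\KL(q\|p)\ge\sum_{i=1}^d\KL(q^{(i)}\|\rho)\ge c_0\,d.
\]
Summing over the rounds completes the proof.
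\end{proof}

\end{document}
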